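# The largest mean number of real roots of random polynomials of given height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real polynomials of degree $n$ with coefficients $\sigma_k\xi_k$. The profile $\sigma_k\ge0$ is arbitrary, with $\sigma_0\sigma_n>0$. The $\xi_k$ are independent, centered, of unit variance, and satisfy a small-ball bound at the origin, so random signs are allowed. Among profiles of logarithmic height at most $h$, where $\frac12\log(n+1)\le h\le n^2$, we show that the largest mean number of real roots has order $\sqrt{h\log(2n^2/h)}$. This is the sharp order in a problem of Littlewood and Offord. For Gaussian coefficients and $h=o(n^2)$ we also find the constant. In particular, the exponent $\alpha/2$ and the condensation threshold $\alpha=2$ of Schehr and Majumdar cannot be improved by any choice of variances in $[e^{-n^\alpha},1]$, although a factor $\sqrt{\log n}$ can be gained for $1<\alpha<2$. We also obtain the sharp bound $V\log(2n/V)$ for a Newton polygon with $V$ edges, and the sharp comparison between two coefficient laws with the same profile.

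## 1. Introduction

Counting the real roots of a random polynomial is an old problem [1, 2], and the answer depends strongly on the sizes of the coefficients. Let $N_n$ be the number of real roots, with multiplicity, of

$$P_n(x)=\sum_{k=0}^n\sigma_k\xi_kx^k,\qquad \sigma_k\ge0,\quad\sigma_0\sigma_n>0,$$

and write $\langle\cdot\rangle$ for the average over the $\xi_k$. For Gaussian $\xi_k$ and $\sigma_k=1$, Kac [2] found $\langle N_n\rangle\sim\frac2\pi\log n$. For $\sigma_k^2=e^{-k^\alpha}$, Schehr and Majumdar [3] found

$$\langle N_n\rangle\sim\frac2\pi\sqrt{\frac{\alpha-1}{\alpha}}\;n^{\alpha/2}\quad(1<\alpha<2),\qquad \langle N_n\rangle\sim n\quad(\alpha>2).\tag{1}$$

They call the appearance of a positive fraction of real roots *condensation*.

Could another profile, or another law, produce many more real roots from the same range of variances? We measure this range by the *height*

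$$H=\log\frac{(\sigma_0^2+\dots+\sigma_n^2)^{1/2}}{(\sigma_0\sigma_n)^{1/2}}.$$

Kac's polynomials have $H=\frac12\log(n+1)$, and those in (1) have $H\sim n^\alpha/4$. Without randomness, a height of order $n$ already allows $n$ real roots, as $(1+x)^n$ shows.

The following bounds are known for arbitrary profiles. For every choice of signs $\xi_k=\pm1$, the Schur–Szegő inequality gives $N_n\le C\sqrt{n(H+\log n)}$ (see [4]). For random signs, Littlewood and Offord [5] proved that $N_n\le C(H+\log^5n)\log n$ with probability tending to one. Neither bound says anything once $H\ge n$. Söze [6] proved that $N_n\le CV\log^3n$ with high probability, where $V$ is the number of edges of the Newton polygon, that is, the number of break points of $t\mapsto\max_k(\log\sigma_k+kt)$. Sharper results concern regular profiles [7, 8], specially constructed ones [9], or sparse Gaussian polynomials [10].

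Here we determine the optimal bounds. We assume throughout that the $\xi_k$ are independent and real, and that for some $K\ge1$

$$\langle\xi_k\rangle=0,\qquad\langle\xi_k^2\rangle=1,\qquad \mathbb P(|\xi_k|\le u)\le Ku^{1/K}\quad(u>0).\tag{2}$$

Random signs and standard Gaussians satisfy (2) with $K=1$. The letters $C,c$ denote positive constants depending only on $K$, as do the constants implicit in $\asymp$. We put $\|N\|_p=\langle N^p\rangle^{1/p}$. Profiles may depend on $n$.

**Theorem 1.** *Assume (2), let $\frac12\log(n+1)\le h\le n^2$, and put $\Psi=\sqrt{h\log(2n^2/h)}$. Every profile with $H\le h$ satisfies*

$$\|N_n\|_p\le Cp^4\,\Psi\qquad(p\ge1),$$

*and some profile with $H\le h$ satisfies $\langle N_n\rangle\ge c\Psi$.*

The upper bound implies $\mathbb P(N_n>x\Psi)\le Ce^{-cx^{1/4}}$. It also shows that condensation requires a height of order at least $n^2$.

**Theorem 2.** *Assume (2). If the Newton polygon has $V$ edges, then $\|N_n\|_p\le Cp^4\,V\log(2n/V)$ for $p\ge1$. For every $1\le V\le n$, some profile with $V$ edges has $\langle N_n\rangle\ge cV\log(2n/V)$.*

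For the mean with random signs, this replaces Söze's $\log^3n$ by the optimal factor. His theorem also treats other laws and complex curves, and has a polynomially small exceptional probability. We do not recover those features.

**Theorem 3.** *Let $N_n$ and $N_n'$ correspond to the same profile and to two sequences satisfying (2). Then*

$$\langle N_n'\rangle\le C\langle N_n\rangle\log\frac{2n}{\langle N_n\rangle}.$$

*For every $1\le V\le n$, there is a profile whose mean has order $V$ for Gaussian coefficients and order $V\log(2n/V)$ for random signs.*

**Theorem 4.** *For Gaussian $\xi_k$, if $h\ge\frac12\log(n+1)$ and $n^2/h\to\infty$, then*

$$\sup_{H\le h}\langle N_n\rangle\sim\frac2\pi\sqrt{h\log(n^2/h)}.$$

*For fixed $0<\alpha<2$, the supremum over all profiles with $e^{-n^\alpha}\le\sigma_k^2\le1$ is asymptotic to*

$$\frac2\pi\sqrt{1-\frac\alpha2}\;n^{\alpha/2}\sqrt{\log n}.\tag{3}$$

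Thus Kac's polynomials are asymptotically extremal for their height, while the family (1) with $1<\alpha<2$ falls short by a factor of order $\sqrt{\log n}$.

The main difficulty is the upper bound for discrete laws. In the Gaussian case, the mean is proportional to the length of a curve on a sphere [11]. By Theorem 3, this length does not determine the order of the mean for random signs. We use the higher Frenet curvatures as well. Bounding intersections with a hyperplane by integral curvatures is an idea of Novikov and Yakovenko [12], whose deterministic bound involves all the curvatures. We show that, for a random hyperplane and a slightly perturbed curve, the curvatures beyond the $m$-th are needed only with probability $O(e^{-cm})$.

Section 2 sets up the notation, and Section 3 proves the local estimate behind the upper bounds. Sections 4 to 7 prove the four theorems in turn. Section 8 explains the logarithm in (3) informally, and Section 9 concludes. Two probabilistic lemmas are proved in the Appendix.

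## 2. General framework

Condition (2) is invariant under $\xi_k\mapsto(-1)^k\xi_k$, so it suffices to estimate the number of positive roots. It also implies that $\xi_k\ne0$ almost surely, and that $\langle|\xi_k|\rangle\ge\kappa$ for some $\kappa=\kappa(K)>0$.

**The logarithmic variable.** Put $f(t)=P_n(e^t)$, and let $N(J)$ be the number of zeros of $f$ in a closed interval $J$. Write

$$T(t)=\max_k(\log\sigma_k+kt)=\log\sigma_0+\sum_{k=1}^n(t-\tau_k)_+ .$$

We call $\tau_1\le\dots\le\tau_n$ the *corners* and count them with multiplicity. They take $V$ distinct values.

Let $\nu=\nu(t)$ be an index attaining the maximum, and let $a_k=a_k(t)=\sigma_ke^{kt-T(t)}\le1$. If $[t-y,t+y]$ contains at most $\ell$ corners, then

$$a_k\le\exp[-y(|k-\nu|-\ell)_+].\tag{4}$$

Indeed, $\nu_+=\nu(t+y)\le\nu+\ell$, and maximality at $t+y$ gives $a_k\le a_{\nu_+}e^{-y(k-\nu_+)}$ for $k\ge\nu_+$. The other side is symmetric.

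For a convex function $G$ and $J=[a,b]$, set

$$\Delta_G(J)=G(a)+G(b)-2G\Big(\frac{a+b}2\Big)=\int_J\operatorname{dist}(t,\partial J)\,G''(dt).$$

Let $F(t)=\frac12\log\sum_k\sigma_k^2e^{2kt}$. The correlation coefficient of $f(a)$ and $f(b)$ is $e^{-\Delta_F(J)}$. Also $F''=2v$, where $v(t)$ is the variance of $k$ under the probability weights proportional to $a_k(t)^2$. In the Gaussian case, the formula of Edelman and Kostlan [11] reads

$$\langle N_n\rangle=\frac2\pi\int_{\mathbb R}\sqrt{v(t)}\,dt.\tag{5}$$

**Sign changes.** For other laws, our lower bounds use the following lemma, proved in the Appendix.

**Lemma 1.** *There are $A,c_0>0$, depending only on $K$, with the following property. If $u,w$ are unit vectors with nonnegative entries and $u\cdot w\le e^{-A}$, then $\mathbb P(u\cdot\xi\ge c_0,\ w\cdot\xi\le-c_0)\ge c_0$.*

Let $M$ be the largest number of intervals with disjoint interiors and $\Delta_F\ge A$. For $i\in\mathbb Z$, let $I_i=[i,i+1]$, let $n_i$ be the number of corners in $[i-2,i+3]$, and put

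$$\ell_i=n_i+2,\qquad\mathcal S=\{i:n_i\ge1\}.$$

Each corner is counted in at most six of the $n_i$. We claim that

$$\langle N_n\rangle\ge c_0M,\qquad M\ge c|\mathcal S|.\tag{6}$$

The first inequality follows from Lemma 1. For the second, note that at a corner $\tau$ two indices have maximal weight. Hence two independent samples $k,k'$ from the weights differ with probability at least $1/2$, and

$$e^{2\Delta_F([\tau-y,\tau+y])}=\mathbb E\cosh\big(2y(k-k')\big)\ge e^{2y}/4.$$

Now take $y=A+1$ and a maximal $2y$-separated set of corners.

## 3. A local estimate

Write $I^s$ for the closed $s$-neighborhood of an interval $I$.

**Proposition 2.** *Let $|I|\le1$, and suppose that at most $\ell$ corners lie in $I^2$, where $\ell\ge2$ is an integer. For $0<s\le1$ and $p\ge1$,*

$$\|N(I)\|_p\le Cp^3\Lambda,\qquad\Lambda=\big[(\Delta_T(I^s)+\log\ell)\log(2/s)\big]^{1/2}.$$

The proof uses a second lemma from the Appendix.

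**Lemma 3.** *If a real matrix $\Theta$ has operator norm at most $1$ and $\sum_{j,k}\Theta_{jk}^2\ge m/2$, then $\mathbb P(|\Theta\xi|\le1)\le Ce^{-cm}$.*

*Proof of Proposition 2.* Translating $t$ only changes the profile, so assume $I\subset[0,1]$. In Steps 1 to 4, the integer $m\ge1$ is fixed and $t\in I^s\subset[-2,2]$.

**Step 1: a perturbed curve.** Put

$$R=100m^2\ell,\qquad Q=(4R)^{5m}\ge e^{30m},\qquad\omega_k=e^{-(|k-\nu|-\ell)_+}.$$

By (4), $a_k\le\omega_k$. With $z=(|k-\nu|-\ell)_+$ we have $(R+|k-\nu|)^{4m}\le(4R+z)^{4m}\le(4R)^{4m}e^{z/2}$. Therefore

$$\sum_{k\in\mathbb Z}\omega_k(R+|k-\nu|)^{4m}\le(4R)^{4m}(2\ell+5)\le Q.\tag{7}$$

Extend $\sigma_k$ by zero and define

$$\tilde\sigma_k^2=\sigma_k^2+Q^{-8}\sum_{i=1}^{2m}\sigma_{k-i}^2,\qquad\tilde a_k=\tilde\sigma_ke^{kt-T(t)}\qquad(0\le k\le n+2m).$$

Since $|t|\le2$ and $\omega_{k-i}\le e^i\omega_k$,

$$0\le\tilde a_k^2-a_k^2\le Q^{-7}\omega_k,\qquad\tilde a_{\nu+i}^2\ge Q^{-9}\quad(0\le i\le2m).\tag{8}$$

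To a polynomial $q$, associate the vector $\hat q=(\tilde\sigma_ke^{kt}q(k))_k$. Gram–Schmidt gives monic polynomials $q_j$ of degree $j$, for $0\le j\le2m$, which depend smoothly on $t$ and whose vectors are orthogonal. Put

$$r_j=|\hat q_j|>0,\qquad u_j=\hat q_j/r_j,\qquad b_j=r_j/r_{j-1},\qquad b_0=0.$$

For $j<2m$, the derivative $u_j'$ is the vector of a polynomial of degree $j+1$ with leading coefficient $1/r_j$. Together with $u_j'\cdot u_i=-u_i'\cdot u_j$, this gives the Frenet equations $u_j'=b_{j+1}u_{j+1}-b_ju_{j-1}$.

Let $\theta_k=\sigma_k/\tilde\sigma_k\le1$, with $\theta_k=0$ if $\sigma_k=0$, and define $X_j(t)=\sum_k\theta_k\xi_ku_{j,k}(t)$. Then $X_0=f/r_0$, so the perturbation does not change the zeros being counted. Moreover,

$$\langle X_j^2\rangle\le1\quad(j\le2m),\qquad X_j'=b_{j+1}X_{j+1}-b_jX_{j-1}\quad(j<2m).\tag{9}$$

**Step 2: the total curvature.** Let $B=(b_1^2+\dots+b_{2m}^2)^{1/2}$. We show that

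$$\int_IB\,dt\le Cm^2\Lambda.\tag{10}$$

For $1\le j\le2m$, let $w$ be the exterior product of the vectors of $1,k,\dots,k^{j-1}$, and put $D_j=|w|^2=(r_0\cdots r_{j-1})^2$. Every coordinate of $w$ is a constant times an exponential in $t$. Hence the squared speed of $w/|w|$ is the variance of the exponent under the normalized squared coordinates, which equals $\frac14(\log D_j)''$. On the other hand, $w/|w|=u_0\wedge\dots\wedge u_{j-1}$ has speed $b_j$. This gives the classical Toda identity

$$(\log D_j)''=4b_j^2.$$

The coordinate of $w$ with indices $\nu,\dots,\nu+j-1$ is a product of weights times a nonzero integer Vandermonde determinant. So (8) gives $D_j\ge Q^{-9j}e^{2jT}$. Since $q_i$ has minimal norm among monic polynomials of degree $i$, comparison with $(k-\nu)^i$ gives $r_i^2\le2Qe^{2T}$, by (7) and (8). Thus

$$|\log D_j-2jT|\le9j\log Q\quad\text{on }I^s.$$

The function $G=\sum_{j=1}^{2m}\log D_j$ therefore satisfies $G''=4B^2$ and

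$$\Delta_G(I^s)\le Cm^2(\Delta_T(I^s)+\log Q)\le Cm^4(\Delta_T(I^s)+\log\ell).$$

With $\varphi(t)=\operatorname{dist}(t,\partial I^s)$, we have $\int_I\varphi B^2\le\frac14\Delta_G(I^s)$ and $\int_I\varphi^{-1}\le2\log(2/s)$. Cauchy–Schwarz proves (10).

**Step 3: the first $m$ coordinates are rarely all small.** Put $Z=(X_0^2+\dots+X_{m-1}^2)^{1/2}$. We show that, for each $t\in I$,

$$\mathbb P(Z(t)\le e^{-m})\le Ce^{-cm}.\tag{11}$$

Call $k$ *large* if $a_k\ge Q^{-2}$. A large index satisfies $|k-\nu|\le\ell+2\log Q\le R$.

Suppose first that there are at least $m$ large indices. If $\deg q<m$, Lagrange interpolation at $m$ of them gives

$$q(k)^2\le mQ^4(R+|k-\nu|)^{2m}\sum_ia_i^2q(i)^2.$$

By (7) and (8), it follows that $\sum_k(\tilde a_k^2-a_k^2)q(k)^2\le\sum_ka_k^2q(k)^2$. Taking $q=q_j$, we get $\sum_k\theta_k^2u_{j,k}^2\ge\frac12$ for each $j<m$. Lemma 3 applies to $\Theta_{jk}=\theta_ku_{j,k}$ and gives (11).

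Suppose next that there are fewer than $m$ large indices. Take

$$q(k)=\prod_{i\text{ large},\ i\ne\nu}\frac{k-i}{\nu-i}.$$

Then $q(\nu)=1$ and $|q(k)|\le(R+|k-\nu|)^m$. By (7) and (8),

$$\sum_{k\ne\nu}a_k^2q(k)^2\le Q^{-1},\qquad\sum_k\tilde a_k^2q(k)^2\le4.$$

Since $\hat q$ lies in the span of $u_0,\dots,u_{m-1}$, we obtain $Z\ge\frac12|\xi_\nu+E|$, where $E=\sum_{k\ne\nu}a_kq(k)\xi_k$ has $\langle E^2\rangle\le Q^{-1}$. The probability in (11) is thus at most $\mathbb P(|\xi_\nu|\le3e^{-m})+e^{2m}/Q$, and (2) applies.

**Step 4: many zeros force these coordinates to be small.** Let $J\subset I$ have left endpoint $t_0$, and suppose $\int_JB\le1/100$. We show that

$$\mathbb P(N(J)\ge2m)\le Ce^{-cm}.\tag{12}$$

The argument is a matrix form of Pólya's generalized Rolle theorem [13]. For $X=(X_0,\dots,X_{2m-1})$, write (9) as

$$X'=\Omega X+b_{2m}X_{2m}\,\mathbf e,$$

where $\mathbf e$ is the last basis vector. The matrix $\Omega$ is antisymmetric and tridiagonal, with $\|\Omega\|\le2B$.

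Solve $U'=\Omega U$ with $U(t_0)=\mathrm{Id}$. Then $U$ is orthogonal and $\|U-\mathrm{Id}\|\le1/50$ on $J$. The same bound holds for its leading principal submatrices. Gaussian elimination therefore gives a smooth factorization $\mathsf LU=\mathsf S$, with $\mathsf L$ unit lower triangular, $\mathsf L(t_0)=\mathrm{Id}$, and $\mathsf S$ upper triangular. Each $1/\mathsf S_{jj}$ is a diagonal entry of the inverse of a leading submatrix, so $\frac12\le\mathsf S_{jj}\le2$.

Put $Y=\mathsf LX$. Since $\mathsf L\mathbf e=\mathbf e$,

$$Y'=\mathsf MY+b_{2m}X_{2m}\,\mathbf e,\qquad\mathsf M=\mathsf L'\mathsf L^{-1}+\mathsf L\Omega\mathsf L^{-1}=\mathsf S'\mathsf S^{-1}.$$

The first expression for $\mathsf M$ shows that $\mathsf M_{j,j+1}=b_{j+1}$ and that the entries further to the right vanish. The second shows that $\mathsf M$ is upper triangular with diagonal entries $\mathsf S_{jj}'/\mathsf S_{jj}$. Setting $Y_{2m}=X_{2m}$, we get

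$$(Y_j/\mathsf S_{jj})'=b_{j+1}Y_{j+1}/\mathsf S_{jj}\qquad(0\le j<2m).$$

Suppose that $Y_0=X_0$ has at least $2m$ zeros in $J$. By Rolle's theorem, every $Y_j$ with $j<2m$ has a zero there, so

$$\sup_J|Y_j|\le4\int_Jb_{j+1}|Y_{j+1}|.$$

Let $W=\int_Jb_{2m}|X_{2m}|$. Iteration gives $|X_j(t_0)|=|Y_j(t_0)|\le4\cdot25^{-(2m-1-j)}W$, and hence $Z(t_0)\le5\cdot25^{-m}W$. So either $W>e^m/5$ or $Z(t_0)\le e^{-m}$. Since $\langle W\rangle\le1/100$, Markov's inequality and (11) prove (12).

**Step 5: counting.** Let $m$ run over $1,2,4,\dots$. For each $m$, use (10) to cut $I$ into at most $Cm^2\Lambda$ intervals on which the corresponding $B$ has integral at most $1/100$. Let $\mathcal P_m$ be the common refinement of these partitions up to level $m$. Then $|\mathcal P_m|\le Cm^2\Lambda$.

Call $J\in\mathcal P_m$ *crowded* if $N(J)\ge2m$. By (12), this has probability at most $Ce^{-cm}$, and it is impossible when $2m>n$. Follow each zero down to the first interval containing it that is not crowded. This gives

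$$N(I)\le|\mathcal P_1|+\sum_{m=2,4,\dots}\ \sum_{J\in\mathcal P_m}2m\,\mathbf 1\{\text{the parent of }J\text{ is crowded}\}.$$

By Minkowski's inequality, $\|N(I)\|_p\le C\Lambda\sum_{m=1,2,4,\dots}m^3e^{-cm/p}\le Cp^3\Lambda$. ∎

**Three consequences.** Taking $s=1$ gives

$$\|N(I_i)\|_p\le Cp^3\sqrt{\ell_i}.\tag{13}$$

For $J\subset I_i$ and $s=1/\ell_i$, we have $\Delta_T(J^s)\le\Delta_T(J)+1$, so

$$\|N(J)\|_p\le Cp^3\big[(\Delta_T(J)+\log\ell_i)\log\ell_i\big]^{1/2}.\tag{14}$$

Finally,

$$\sum_{i\notin\mathcal S}\|N(I_i)\|_p\le Cp^4|\mathcal S|.\tag{15}$$

To prove (15), let $y_i>2$ be the distance from $I_i$ to the set of corners. The index $\nu$ is constant on $I_i$. By (4), a zero in $I_i$ forces $|\xi_\nu|\le\sum_{k\ne\nu}|\xi_k|e^{-y_i|k-\nu|}$, and the right side has mean at most $3e^{-y_i}$. Hence

$$\mathbb P(N(I_i)>0)\le\mathbb P(|\xi_\nu|\le e^{-y_i/2})+3e^{-y_i/2}\le Ce^{-cy_i}.$$

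Cauchy–Schwarz and (13) give $\|N(I_i)\|_p\le Cp^3e^{-cy_i/p}$. Since $y_i\ge\operatorname{dist}(i,\mathcal S)-1$, summing proves (15).

## 4. The case of a given height

**The upper bound in Theorem 1.** Evaluating $T$ at $0$ and as $t\to+\infty$ gives

$$\sum_k|\tau_k|=2T(0)-\log(\sigma_0\sigma_n)\le2h.$$

If $|i|\ge7$, the corners counted by $n_i$ satisfy $|\tau|\ge|i|/2$. Consequently,

$$\sum_{|i|\ge7}|i|\,n_i\le24h,\qquad\sum_in_i\le6n,\qquad|\mathcal S|\le C\sqrt h.\tag{16}$$

By (15), the intervals with $i\notin\mathcal S$ contribute at most $Cp^4\sqrt h$.

For $|i|\le6$, we have $\Delta_T(I_i)\le\sum_k|\tau_k|\le2h$, because $0$ is not interior to $I_i$. Using (14) when $h\le n$ and (13) when $h>n$, we obtain $\|N(I_i)\|_p\le Cp^3\Psi$.

For the remaining intervals, (13) reduces the task to bounding $\sum_{|i|\ge7}\sqrt{n_i}$. Since $\sqrt{n_i}\le n_i$, the terms with $|i|>\sqrt h$ sum to at most $24\sqrt h$. For the others, Cauchy–Schwarz with weights $|i|+h/n$ gives

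$$\sum_{7\le|i|\le\sqrt h}\sqrt{n_i}\le(30h)^{1/2}\big[2\log(1+n/\sqrt h)\big]^{1/2}\le C\Psi.\qquad∎$$

**The extremal profile.** Put $\rho=n/\sqrt h$, fix $0<\varepsilon\le\frac12$, and define

$$\sigma_k^2=\big(\sqrt\lambda+\min(k,n-k)\big)^{\lambda-1},\qquad\lambda=\max\Big(1,\frac{2(1-\varepsilon)h}{\log\rho}\Big).\tag{17}$$

**Lemma 4.** *As $\rho\to\infty$, uniformly for $h\ge\frac12\log(n+1)$, the profile (17) eventually has $H\le h$. Moreover, $v(t)=(1+o(1))\lambda/(4t^2)$ uniformly on a range $t_1\le|t|\le t_2$ with $\log(t_2/t_1)\ge(1-o(1))\log\rho$.*

*Proof.* Both $n$ and $h$ tend to infinity, and eventually $\lambda\le h$. If $\lambda=1$, then $H=\frac12\log(n+1)\le h$. Otherwise put $\mu=\log(1+n/(2\sqrt\lambda))$, so that $\log(\rho/2)\le\mu\le(1+o(1))\log\rho$. Then

$$H\le\tfrac12\log(n+1)+\tfrac12(\lambda-1)\mu\le(1-\varepsilon+o(1))h+\tfrac12\log(4\sqrt h)\le h.$$

By the symmetry $k\mapsto n-k$, it suffices to consider $t=-s/2<0$. Let $D=\log\rho$ and take

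$$D\lambda/n\le s\le\sqrt\lambda/D.$$

This range has logarithmic length at least $\log\rho-2\log D$. With $y_k=s(\sqrt\lambda+k)$, the weight of $k$ is proportional to $y_k^{\lambda-1}e^{-y_k}$ for $0\le k\le n/2$. For larger $k$ it is at most this expression.

Let $\Gamma$ be a Gamma variable of shape $\lambda$, and let $\gamma$ be the density of $(\Gamma-\lambda)/\sqrt\lambda$. This density is log-concave with mean $0$ and variance $1$, so $\gamma(z)\le Ce^{-c|z|}$. For $j=0,1,2$, the function $|z|^j\gamma(z)$ is unimodal on each half-line, so its total variation is bounded uniformly in $\lambda$. Its Riemann sums of mesh $s/\sqrt\lambda\le1/D$ therefore have error $O(1/D)$ on any interval.

The missing or altered lattice points have $y_k<\lambda/D$ or $y_k>D\lambda/2$. These regions have Gamma probability at most $(e/D)^\lambda+2/D=o(1)$. As $\gamma$ has fourth moment at most $9$, they contribute $o(1)$ to the moments of order at most two. Hence $(y_k-\lambda)/\sqrt\lambda$ has variance $1+o(1)$ under the weights, and $v=(1+o(1))\lambda/s^2$. ∎

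**The lower bound in Theorem 1.** Take $\varepsilon=\frac12$, and suppose first that $\rho\ge\rho_0$, a large constant. On $[t_1,t_2]$ we have $F''\ge\lambda/(4t^2)$. Each subinterval $[t,e^\beta t]$ thus satisfies

$$\Delta_F\ge\frac\lambda2\log\cosh\frac\beta2\ge\frac12\log\cosh\frac{\beta\sqrt\lambda}2.$$

This is at least $A$ when $\beta=C/\sqrt\lambda$ with $C$ large. So $M\ge c\sqrt\lambda\log\rho\ge c\Psi$, and (6) applies.

If $\rho<\rho_0$, use the construction with the smaller height $n^2/\rho_0^2$. It gives $\langle N_n\rangle\ge cn\ge c\Psi$. This smaller height falls below $\frac12\log(n+1)$ only for bounded $n$, and then $\sigma_k=1$ suffices by (6). ∎

## 5. The case of a given number of edges

**Lemma 5.** *Suppose that the intervals $I_i$, $i\in\mathcal S$, are cut into $d$ pieces in total, and that each piece $J\subset I_i$ has $\Delta_T(J)\le C\log\ell_i$. Then $\|N_n\|_p\le Cp^4\,d\log(2+n/d)$.*

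*Proof.* Let $I_i$ have $d_i$ pieces. By (13) and (14),

$$\|N(I_i)\|_p\le Cp^3\min(\sqrt{\ell_i},\,d_i\log\ell_i)\le Cp^3d_i\log(2+\ell_i/d_i).$$

For the last inequality, use the first entry of the minimum when $d_i>\sqrt{\ell_i}$ and the second otherwise. Now sum over $i\in\mathcal S$, using concavity of the logarithm and $\sum_{i\in\mathcal S}\ell_i\le18n$. The other intervals are covered by (15), since $|\mathcal S|\le d$. ∎

*Proof of Theorem 2.* Cut at the corners. Every piece has $\Delta_T=0$, and $d\le|\mathcal S|+V\le7V$. Since $x\log(2+n/x)$ is increasing, Lemma 5 gives the upper bound.

For the lower bound, let $L=\lfloor n/V\rfloor$ and choose $0=k_0<\dots<k_V=n$ with gaps $L$ or $L+1$. Define

$$\tau_k=4j\quad(k_j<k\le k_{j+1}),\qquad\sigma_k=e^{-\tau_1-\dots-\tau_k}.\tag{18}$$

The corners of this profile are the $\tau_k$.

Let $t=4j-y$ with $1/L\le y\le1$. Then $a_k=e^{-(k-k_j)y}$ on the block $k_j\le k\le k_{j+1}$, and $a_k$ decreases by a factor of at least $e^3$ at each step away from the block. Thus $\sum_ka_k^2\asymp1/y$, while $T$ is affine on this range. For $\beta\ge1$ and $1/L\le y/\beta\le y\le1$, it follows that

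$$\Delta_F([4j-y,\,4j-y/\beta])\ge\tfrac12\log\beta-C.$$

With $\beta$ a large constant, we get $M\ge V\lfloor\log L/\log\beta\rfloor$. Also $M\ge c|\mathcal S|\ge cV$. By (6), $\langle N_n\rangle\ge cV\log(2n/V)$. ∎

## 6. The case of two different laws

**The inequality in Theorem 3.** On $I_i$, (4) gives

$$0\le F-T=\tfrac12\log\sum_ka_k^2\le\tfrac12\log(2\ell_i+2).$$

Cut each $I_i$, $i\in\mathcal S$, from left to right into pieces with $\Delta_F=A$ and one last piece with $\Delta_F\le A$. All pieces have $\Delta_T\le C\log\ell_i$. By (6), their number is at most $M+|\mathcal S|\le C\langle N_n\rangle$. Lemma 5, applied to the second sequence of coefficients, gives the inequality. ∎

**Sharpness.** Start from (18). Keep $\sigma_k$ when $k$ is of the form $k_j$ or $k_j+1$, and multiply every other $\sigma_k$ by $L^{-1/2}$. This leaves $T$ unchanged, so both means lie between $cV$ and $CV\log(2n/V)$. We may therefore assume that $L$ is large.

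*Gaussian coefficients.* Let $t$ be at distance $y>0$ from the nearest corner. Before the modification,

$$a_k\le e^{-y|k-\nu|}\,e^{-4(|k-\nu|-L-1)_+}.$$

After it, the inequality $v\le\sum_k(k-\nu)^2a_k^2$ gives

$$\sqrt v\le\sum_{k\text{ kept}}|k-\nu|e^{-y|k-\nu|}e^{-4(|k-\nu|-L-1)_+}+CL^{-1/2}\min(L,1/y)^{3/2}.$$

Only $O(1)$ kept indices lie within $L+1$ of $\nu$, so the right side has a bounded integral over $y>0$. There are $V+1$ values of $\nu$, and each pair $(\nu,y)$ corresponds to at most two values of $t$. By (5), $\langle N_n\rangle\le CV$.

*Random signs.* Fix $j<V$, put $\nu=k_j$, and condition on $\xi_{\nu+1}=-\xi_\nu$, an event of probability $1/2$. For $t=4j-y$ with $L^{-2/3}\le y\le L^{-1/2}$, these two terms nearly cancel, and

$$\sqrt L\,e^{-T(t)}f(t)=g(y)+O(1),\qquad g(y)=\sum_{r=2}^{k_{j+1}-\nu-1}\xi_{\nu+r}e^{-ry}.$$

Indeed, the pair contributes at most $\sqrt L\,y\le1$, the indices below $\nu$ contribute $O(1)$, and those from $k_{j+1}$ on contribute $O(\sqrt Le^{-Ly})$.

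The process $g$ is independent of the conditioning and has variance of order $1/y\ge\sqrt L$. The correlation of $g(y)$ and $g(y/\beta)$ is $O(\beta^{-1/2})$ on this range. For a large constant $\beta$, Lemma 1 shows that $f$ changes sign between the corresponding points with probability at least $c_0/2$. Each $j$ supplies $c\log L$ such intervals with disjoint interiors, so $\langle N_n\rangle\ge cV\log L$. ∎

For $V=1$ this profile has $H\le\log2$. For random signs, the largest mean therefore remains of order $\log n$ throughout $\log2\le h\le\frac12\log(n+1)$. In particular, the lower restriction on $h$ in Theorem 1 cannot be dropped.

## 7. The special case of Gaussian coefficients

*Proof of Theorem 4.* We have $F(t)\to\log\sigma_0$ as $t\to-\infty$, and $F(t)-nt\to\log\sigma_n$ as $t\to+\infty$. Integrating $F''=2v$ gives

$$\int_{\mathbb R}v\,dt=\frac n2,\qquad\int_{\mathbb R}|t|\,v\,dt=H.$$

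Let $t_*=\lceil\sqrt h\rceil+8$. By (13), (15) and (16), the region $|t|\ge t_*$ contains $O(\sqrt h)$ zeros on average. For the rest, put $\eta=h/(n\log\rho)$ and apply Cauchy–Schwarz with weight $|t|+\eta$:

$$\int_{-t_*}^{t_*}\sqrt v\,dt\le\Big(h+\frac{\eta n}2\Big)^{1/2}\Big[2\log\Big(1+\frac{t_*}\eta\Big)\Big]^{1/2}=(1+o(1))\sqrt{2h\log\rho}.$$

Since $2\log\rho=\log(n^2/h)$, formula (5) gives the upper bound.

For the profile (17), Lemma 4 and (5) give

$$\langle N_n\rangle\ge\Big(\frac2\pi-o(1)\Big)\sqrt\lambda\,\log\rho\ge\Big(\frac2\pi-o(1)\Big)\sqrt{2(1-\varepsilon)h\log\rho}.$$

Letting $\varepsilon\to0$ proves the first assertion.

If $e^{-n^\alpha}\le\sigma_k^2\le1$, then $H\le\frac12n^\alpha+\frac12\log(n+1)$, which gives the upper bound in (3). Conversely, take (17) with $h=n^\alpha/2$ and normalize its largest entry to $1$. Its smallest entries are $\sigma_0=\sigma_n\ge e^{-H}\ge e^{-h}$, so all its variances lie in the required range. ∎

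## 8. A qualitative argument for the logarithm

This section is heuristic and is not used in the proofs. Write $\sigma_k^2=e^{-\phi(k)}$, with $\phi$ convex and $\phi''$ small. The saddle-point analysis of [3] assigns about $\sqrt{\phi''}/\pi$ real roots to each index. A block $[k,2k]$ then produces about $k\sqrt{\phi''}$ roots and uses a height of about $k^2\phi''$. Each dyadic block thus returns the square root of the height spent on it.

The profile $\phi(k)=k^\alpha$ spends nearly all of its height on the last few blocks. The profile (17) spreads it evenly over about $\log(n/\sqrt h)$ blocks, and gains the square root of their number.

## 9. Conclusion

Under assumption (2), we have found the order of the largest mean number of real roots for a given height between $\frac12\log(n+1)$ and $n^2$, and for a given number of edges of the Newton polygon. The exponent $\alpha/2$ and the threshold $\alpha=2$ of [3] are optimal over all profiles with the same range of variances and all such laws. By conditioning on the moduli, the upper bounds in Theorems 1 and 2 also apply to arbitrary independent symmetric coefficients with nonzero extreme terms, in terms of their random height and polygon.

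We have determined the leading constant only in the Gaussian case. Whether a limiting constant exists for random signs, and what its value is, remains open.

## Appendix. Two probabilistic estimates

*Proof of Lemma 1.* Let $z$ be a unit vector and let $\epsilon_k$ be independent random signs. Symmetrization, Jensen's inequality and Khinchine's inequality give

$$\langle|z\cdot\xi|\rangle\ge\tfrac12\Big\langle\Big|\sum_k\epsilon_kz_k|\xi_k|\Big|\Big\rangle\ge\kappa/4.$$

Since $z\cdot\xi$ is centered, its positive and negative parts each have mean at least $\kappa/8$. By the Paley–Zygmund inequality, $\mathbb P(\pm z\cdot\xi\ge c_1)\ge c_1$ with $c_1=\kappa^2/256$.

Let $u^*$ be the restriction of $u$ to $\{k:u_k\ge w_k\}$, and let $w^*$ be the restriction of $w$ to the complement. Then $|u-u^*|^2$ and $|w-w^*|^2$ are at most $u\cdot w\le e^{-A}$, so $|u^*|,|w^*|\ge\frac12$ for large $A$. By independence,

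$$\mathbb P(u^*\cdot\xi\ge c_1/2,\ w^*\cdot\xi\le-c_1/2)\ge c_1^2.$$

By Chebyshev's inequality, the probability that either $|(u-u^*)\cdot\xi|$ or $|(w-w^*)\cdot\xi|$ exceeds $c_1/4$ is at most $32e^{-A}/c_1^2$. Taking $A$ large finishes the proof. ∎

*Proof of Lemma 3.* We adapt the usual estimate for the distance from a random vector to a subspace [14]. It rests on Talagrand's inequality [15]: a convex $D$-Lipschitz function $g$ of independent random signs satisfies

$$\mathbb P(|g-\operatorname{med}g|\ge x)\le4e^{-x^2/(16D^2)}.$$

Let $\xi'$ be an independent copy of $\xi$. Then $\xi-\xi'$ has the law of $(\epsilon_k\zeta_k)_k$, where $\zeta_k=|\xi_k-\xi_k'|$ and the $\epsilon_k$ are independent signs. We have $\langle\zeta_k\rangle\ge\kappa$ and $\langle\zeta_k^2\rangle=2$. Call $k$ *good* if $\kappa/2\le\zeta_k\le8/\kappa$. By the Paley–Zygmund and Chebyshev inequalities, this has probability at least $\kappa^2/16$.

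The squared column norms of $\Theta$ are at most $1$ and sum to at least $m/2$. By Hoeffding's inequality, their sum over the good indices is at least $cm$, except with probability $e^{-cm}$.

On this event, condition on all the $\zeta_k$ and on the signs of the indices that are not good. Then $g=|\Theta(\epsilon_k\zeta_k)_k|$ is a convex $(8/\kappa)$-Lipschitz function of the remaining signs, with $\langle g^2\rangle\ge cm$. Talagrand's inequality gives first $\operatorname{med}g\ge\sqrt{cm}-C$, and then $\mathbb P(g\le2)\le Ce^{-cm}$. Finally,

$$\mathbb P(|\Theta\xi|\le1)^2\le\mathbb P(|\Theta(\xi-\xi')|\le2)\le Ce^{-cm}.\qquad∎$$

## References

[1] A. Bloch and G. Pólya, Proc. London Math. Soc. **33** (1932), 102.

[2] M. Kac, Bull. Amer. Math. Soc. **49** (1943), 314.

[3] G. Schehr and S. N. Majumdar, *Condensation of the roots of real random polynomials on the real axis*, J. Stat. Phys. **135** (2009), 587.

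[4] P. Erdős and P. Turán, Ann. of Math. **51** (1950), 105.

[5] J. E. Littlewood and A. C. Offord, *On the number of real roots of a random algebraic equation (III)*, Mat. Sbornik **12(54)** (1943), 277.

[6] K. Söze, *Real zeroes of random polynomials, I*, arXiv:1601.04850.

[7] T. Tao and V. Vu, *Local universality of zeroes of random polynomials*, Int. Math. Res. Not. (2015), 5053.

[8] Y. Do, O. Nguyen and V. Vu, Ann. Probab. **46** (2018), 2407.

[9] M. Michelen and S. O'Rourke, *On random polynomials with an intermediate number of real roots*, arXiv:2310.16966.

[10] G. Jindal, A. Pandey, H. Shukla and C. Zisopoulos, *How many zeros of a random sparse polynomial are real?*, arXiv:1911.02540.

[11] A. Edelman and E. Kostlan, Bull. Amer. Math. Soc. **32** (1995), 1.

[12] D. Novikov and S. Yakovenko, *Integral curvatures, oscillation and rotation of spatial curves around affine subspaces*, J. Dynam. Control Systems **2** (1996), 157.

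[13] G. Pólya, Trans. Amer. Math. Soc. **24** (1922), 312.

[14] T. Tao and V. Vu, Random Structures Algorithms **28** (2006), 1.

[15] M. Talagrand, Publ. Math. IHÉS **81** (1995), 73.
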